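# A SHORT PROOF OF THE ERROR BOUNDS FOR DISTRIBUTED SUFFICIENT DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Fan (2022) estimate a $d_0$-dimensional central subspace of $\mathbb R^p$ from $m$ heterogeneous nodes of size $n$, by averaging the projection matrices produced by a sliced inverse regression or a cumulative slicing estimation. We give a short, self-contained proof of their error bound, which is of order $\{d_0p/(nm)\}^{1/2}+d_0^{1/2}p/n$ in the $\psi_1$-norm. We assume sub-Gaussian explanatory variables, well-conditioned covariance matrices, and kernel matrices that recover the central subspace with nonzero eigenvalues bounded away from zero. For the sliced inverse regression, the kernel matrix is the sliced one, and the slices are nonrandom and not too small. The proof uses one identity for a perturbed low-rank matrix together with textbook inequalities, and needs no lower bound on $n$. The same lemmas give their bound for the penalized estimate without the irrepresentable condition, provided the slice probabilities are bounded below and the tuning parameter is a large multiple of $\{\log(p)/n\}^{1/2}$.

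**Key words and phrases:** Cumulative slicing estimation, distributed estimation, nonasymptotic error bound, sliced inverse regression, spectral projection.

## 1. Introduction

Large studies often collect data at many sites that cannot share their raw observations. The sites may differ in their populations and in how the response depends on the explanatory variables, while the same few linear combinations of these variables matter everywhere. It is then natural to estimate these combinations locally and merge the results in one round of communication. Merging reduces the variance of the local estimates but not their bias, so an error bound must control both.

Procedures of this kind have been studied in several settings. Fan et al. (2019) analyze the averaging of projection matrices for principal components. Liquet and Saracco (2016) use such an average for the sliced inverse regression of Li (1991). Xu, Zhu and Fan (2022) allow for heterogeneous nodes, include the cumulative slicing estimation of Zhu, Zhu and Feng (2010), and derive nonasymptotic bounds. For later distributed methods, see Li et al. (2025) and Zhu, Xu and Zhu (2025). For high-dimensional theory on a single node, see Lin, Zhao and Liu (2018) and Wang, Yu and Zhu (2021).

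We work in the setting of Xu, Zhu and Fan (2022). There are $m$ independent nodes. The $j$th holds $n$ independent copies $(\mathbf x_{i,j},Y_{i,j})$ of $(\mathbf x_j,Y_j)\in\mathbb R^p\times\mathbb R$, and $N\overset{\rm def}{=}nm$. The distributions may vary with $j$, but the conditional distribution functions satisfy

$$F_j(Y_j\mid\mathbf x_j)=F_j(Y_j\mid\mathbf B^{\rm T}\mathbf x_j),\qquad j=1,\ldots,m,\tag{1.1}$$

where the orthonormal columns of $\mathbf B\in\mathbb R^{p\times d_0}$ span the common central subspace. Let $\mathbf P\overset{\rm def}{=}\mathbf B\mathbf B^{\rm T}$. Each node estimates $\mathbf P$ by an orthogonal projection $\widehat{\mathbf P}_j$ of rank $d_0$. The server returns the top $d_0$ eigenvectors $\widehat{\mathbf B}$ of

$$\widehat{\mathbf T}\overset{\rm def}{=}m^{-1}\sum_{j=1}^m\widehat{\mathbf P}_j,\tag{1.2}$$

and the error is $\operatorname{dist}(\widehat{\mathbf B},\mathbf B)\overset{\rm def}{=}\|\widehat{\mathbf B}\widehat{\mathbf B}^{\rm T}-\mathbf P\|_F$. Their Theorem 1 bounds the $\psi_1$-norm of this error by a multiple of $(d_0p/N)^{1/2}+d_0^{1/2}p/n$, under sub-Gaussian and eigenvalue conditions and for $n$ at least a multiple of $d_0p$. Their Theorem 2 treats a penalized version.

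Their argument, like that of Fan et al. (2019), splits the error at an intermediate subspace, the top eigenspace of $E(\widehat{\mathbf T})$. In Fan et al. (2019), the variance part requires an eigengap for $E(\widehat{\mathbf T})$ and the Davis–Kahan theorem, and the bias part requires a higher-order Davis–Kahan theorem. Sufficient dimension reduction adds an inverted sample covariance matrix and a biased kernel estimate. Our comparison refers to these two articles; the online supplement of Xu, Zhu and Fan (2022) was not available to us.

We prove both theorems under Conditions (C1)–(C4) of Section 2.3, with a suitable tuning parameter in the second. Three observations shorten the argument.

1. The server's output can be compared with $\mathbf P$ directly. This removes the intermediate subspace, its eigengap, and the condition on $n$.
2. The local target has rank exactly $d_0$. One identity then gives both the first-order and the second-order perturbation bounds, for perturbations of any size.
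3. Both kernel estimates are averages of outer products of fitted vectors. It suffices to bound the mean square error of these vectors, so no uniform convergence or concentration theory for U-statistics is needed.

The individual devices have precedents. The inequality used at the server is a case of the curvature lemma of Vu and Lei (2013). Our identity is in the style of Wedin (1972), and more general expansions of spectral projections are given by Koltchinskii and Lounici (2016), Fan et al. (2019), and Xia (2021). Bounding a bias by counting repeated indices goes back to Hoeffding (1948). For the penalized estimate, we use the block decomposition of Candès, Romberg and Tao (2006) and the cone argument of Bickel, Ritov and Tsybakov (2009). We also use the observation of Bellec, Lecué and Tsybakov (2018) that one tuning parameter serves all confidence levels. We prove what we need from these works.

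## 2. Distributed Estimation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\mathbf A^+$ for the Moore–Penrose inverse. For a random scalar, vector, or matrix $Z$, let $\|Z\|_{L_k}\overset{\rm def}{=}(E\|Z\|^k)^{1/k}$ and $\|Z\|_{\psi_a}\overset{\rm def}{=}\sup_{k\ge1}k^{-1/a}\|Z\|_{L_k}$, for $a=1,2$. We take $p\ge2$, the case $p=1$ being trivial. All estimates below are invariant under translations of $\mathbf x_j$, so we center it to have $E(\mathbf x_j)=\mathbf 0$.

Let $\boldsymbol\Sigma_j\overset{\rm def}{=}\operatorname{cov}(\mathbf x_j)$. Let $\overline{\mathbf x}_j$ and $\widehat{\boldsymbol\Sigma}_j$ be the local sample mean and sample covariance matrix, with divisor $n$. For both methods, the kernel matrix and its estimate have the form

$$\mathbf M_j\overset{\rm def}{=}E\{\mathbf g_j(Y_j)\mathbf g_j(Y_j)^{\rm T}\},\qquad
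\widehat{\mathbf M}_j\overset{\rm def}{=}n^{-1}\sum_{i=1}^n\widehat{\mathbf g}_j(Y_{i,j})\widehat{\mathbf g}_j(Y_{i,j})^{\rm T}.\tag{2.1}$$

For the cumulative slicing estimation,

$$\mathbf g_j(y)=E\{\mathbf x_jI(Y_j\le y)\},\qquad
\widehat{\mathbf g}_j(y)=n^{-1}\sum_{i=1}^n(\mathbf x_{i,j}-\overline{\mathbf x}_j)I(Y_{i,j}\le y).$$

For the sliced inverse regression, partition $\mathbb R$ into nonrandom slices $I_{1,j},\ldots,I_{H,j}$, and let $\overline{\mathbf x}_{h,j}$ be the sample mean in the $h$th slice. For $y\in I_{h,j}$,

$$\mathbf g_j(y)=E(\mathbf x_j\mid Y_j\in I_{h,j}),\qquad \widehat{\mathbf g}_j(y)=\overline{\mathbf x}_{h,j}-\overline{\mathbf x}_j.$$

Empty slices do not enter $\widehat{\mathbf M}_j$. These choices give the matrices $\mathbf M_{j,c}$ and $\mathbf M_{j,a}$ of Xu, Zhu and Fan (2022), and their estimates. In either case, the local target is $\boldsymbol\Omega_j\overset{\rm def}{=}\boldsymbol\Sigma_j^{-1}\mathbf M_j\boldsymbol\Sigma_j^{-1}$.

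### 2.1. Case I: The plug-in estimate

In the first algorithm, $\widehat{\mathbf P}_j$ projects onto the top $d_0$ eigenvectors of $\widehat{\boldsymbol\Omega}_{a1,j}\overset{\rm def}{=}\widehat{\boldsymbol\Sigma}_j^{-1}\widehat{\mathbf M}_j\widehat{\boldsymbol\Sigma}_j^{-1}$. We denote the server's output by $\widehat{\mathbf B}_{a1}$. If $\widehat{\boldsymbol\Sigma}_j$ is singular, the node may report any projection of rank $d_0$ computed from its own data. Throughout, ties are broken by any measurable rule.

### 2.2. Case II: The penalized estimate

The second algorithm uses the loss of Wang, Jiang and Zhu (2021), and replaces $\widehat{\boldsymbol\Omega}_{a1,j}$ with

$$\widehat{\boldsymbol\Omega}_{a2,j}\in\underset{\boldsymbol\Phi=\boldsymbol\Phi^{\rm T}}{\operatorname{argmin}}\Big[\operatorname{trace}\{(\boldsymbol\Phi\widehat{\boldsymbol\Sigma}_j)^2\}-2\operatorname{trace}(\boldsymbol\Phi\widehat{\mathbf M}_j)+\lambda_{n,j}\|\boldsymbol\Phi\|_1\Big],\tag{2.2}$$

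where $\|\cdot\|_1$ is the entrywise $\ell_1$-norm and $\lambda_{n,j}>0$. The column space of $\widehat{\mathbf M}_j$ lies in that of $\widehat{\boldsymbol\Sigma}_j$. Hence the unpenalized loss is bounded below on symmetric matrices, and a minimizer exists. We denote the server's output by $\widehat{\mathbf B}_{a2}$.

### 2.3. The nonasymptotic error bounds

We impose the following conditions at every node, with a common constant $c\ge1$.

(C1) $\|\mathbf u^{\rm T}\mathbf x_j\|_{\psi_2}\le c$ for every unit vector $\mathbf u$.

(C2) The eigenvalues of $\boldsymbol\Sigma_j$ lie in $[c^{-1},c]$.

(C3) $\operatorname{span}(\boldsymbol\Omega_j)=\operatorname{span}(\mathbf B)$, and the nonzero eigenvalues of $\mathbf M_j$ are at least $c^{-1}$.

(C4) For the sliced inverse regression only, $\operatorname{pr}(Y_j\in I_{h,j})\ge c^{-1}$ for every $h$.

These are the conditions of Xu, Zhu and Fan (2022) for centered variables, with three conventions made explicit. First, each local target recovers the central subspace, which is the only role of (1.1) and the linearity condition. Second, for the sliced inverse regression, (C3) concerns the sliced kernel matrix. Section 3 shows that the bound is false if (C3) is imposed only on $\operatorname{cov}\{E(\mathbf x_j\mid Y_j)\}$. Third, the slicing is treated as fixed, so their equiprobable slices satisfy (C4) with $c\ge H$. Proposition 1 relaxes this last convention. Below, $C,C_0,C_1,C_2$ depend only on $c$, and $C$ may change from line to line.

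The first lemma is deterministic. Its eigenvectors may be ranked either by eigenvalue or by absolute eigenvalue.

**Lemma 1.** *Let $\mathbf A$ be positive semidefinite, with column space $\operatorname{span}(\mathbf B)$ and nonzero eigenvalues at least $\gamma>0$. Let $\widehat{\mathbf P}$ project onto the top $d_0$ eigenvectors of a symmetric matrix $\widehat{\mathbf A}=\mathbf A+\boldsymbol\Delta$. With $\varepsilon=\|\boldsymbol\Delta\|/\gamma$ and $\mathbf L=(\mathbf I-\mathbf P)\boldsymbol\Delta\mathbf A^+$,*

$$\|\widehat{\mathbf P}-\mathbf P\|\le2\varepsilon,\qquad\|\widehat{\mathbf P}-\mathbf P-\mathbf L-\mathbf L^{\rm T}\|\le12\varepsilon^2.$$

The second lemma concerns the moment estimates. Define $\delta_j\overset{\rm def}{=}\|\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j\|+\|\widehat{\mathbf M}_j-\mathbf M_j\|_F$.

**Lemma 2.** *Under* (C1), (C2), *and* (C4), *we have $\operatorname{trace}(\mathbf M_j)\le C$,*

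$$\|\delta_j\|_{L_k}\le C(k/n)^{1/2}\ \text{ for } p\le k\le n,\qquad
\|E\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_j\|+\|E\widehat{\mathbf M}_j-\mathbf M_j\|\le C/n.$$

Together, these lemmas control the fluctuation and the bias of each local projection.

**Lemma 3.** *Under* (C1)–(C4), *the projections of Case I satisfy, for all $k\ge1$,*

$$\|\widehat{\mathbf P}_j-\mathbf P\|_{L_k}\le C\{(p+k)/n\}^{1/2},\qquad\|E\widehat{\mathbf P}_j-\mathbf P\|\le Cp/n.$$

Averaging over the nodes gives the main theorem.

**Theorem 1.** *Under* (C1)–(C4), *for all $n$, $m$, and $p$,*

$$\|\operatorname{dist}(\widehat{\mathbf B}_{a1},\mathbf B)\|_{\psi_1}\le C\left\{\left(\frac{d_0p}{N}\right)^{1/2}+d_0^{1/2}\,\frac pn\right\}.$$

Conditions (C1)–(C4) imply $d_0\le c\operatorname{trace}(\mathbf M_j)\le C$, but the proof of Theorem 1 does not rely on $d_0$ being bounded. The next result lets the number of slices grow in proportion to $p$, with a constant free of both $H$ and $d_0$.

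**Proposition 1.** *Theorem 1 remains true if* (C4) *is weakened to $\operatorname{pr}(Y_j\in I_{h,j})\ge(cp)^{-1}$ for all $h$ and $j$.*

Some restriction on the slices is unavoidable. If no slice contains two observations, then $\widehat{\mathbf M}_j=\widehat{\boldsymbol\Sigma}_j$, and the estimate ignores the response.

We turn to Case II. Let $s_j$ be the number of nonzero entries of $\boldsymbol\Omega_j$.

**Theorem 2.** *Under* (C1)–(C4), *there exists $C_0$ such that, for all nonrandom $\lambda_{n,j}\ge C_0\{\log(p)/n\}^{1/2}$,*

$$\|\operatorname{dist}(\widehat{\mathbf B}_{a2},\mathbf B)\|_{\psi_1}\le\|\operatorname{dist}(\widehat{\mathbf B}_{a2},\mathbf B)\|_{\psi_2}\le C\max_{1\le j\le m}s_j^{1/2}\lambda_{n,j}.$$

Theorem 2 of Xu, Zhu and Fan (2022) leaves $\lambda_{n,j}$ unspecified, and its bound contains the term $\max_j(\kappa_j^{-1}D_js_j^{1/2})\{\log(p)/n\}^{1/2}$. There, $\kappa_j\in(0,1]$ is an irrepresentability constant. The quantity $D_j$ is the maximum absolute row sum of the inverse of a principal submatrix of $\boldsymbol\Sigma_j\otimes\boldsymbol\Sigma_j$, so $D_j\ge c^{-2}$. Taking $\lambda_{n,j}=C_0\{\log(p)/n\}^{1/2}$ above therefore gives their bound, without their conditions on $\kappa_j$, $s_j$, and $n$.

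## 3. An Example

The following example shows why (C3) must refer to the sliced kernel matrix.

**Example 1.** Let $m=1$, and let $\mathbf x=(X_1,X_2)^{\rm T}$ be standard normal. Put $Y=\arctan(X_1)+\pi I(|X_1|>a)$, where $a$ is the median of $|X_1|$. Then $\mathbf B=(1,0)^{\rm T}$, and $\operatorname{cov}\{E(\mathbf x\mid Y)\}=\mathbf B\mathbf B^{\rm T}$ because $Y$ determines $X_1$. Take the two equiprobable slices separated at $\pi/2$. Both have mean zero, so the sliced kernel matrix vanishes. The estimate is proportional to $\widehat{\boldsymbol\Sigma}^{-1}$ times the difference of the two sample slice means. Multiplied by $n^{1/2}$, this vector converges in distribution to $N(\mathbf 0,4\mathbf I)$. Its direction is thus asymptotically uniform, and the error does not tend to zero.

## 4. Conclusion

Under (C1)–(C4), the error bound for the plug-in estimate follows from one matrix identity, one moment calculation, and the optimality of the server's output. The same ingredients, with a standard cone argument, handle the penalized estimate. Our results treat $d_0$ as known, and the slices and tuning parameters as nonrandom. Data-driven choices of these quantities would need a separate analysis.

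## Supplementary Material

This part contains all proofs. Sections S1–S5 prove Theorem 1, and Sections S6 and S7 prove the two further results. We drop the index $j$ when working at a single node, and $\mathbf u$ always denotes a unit vector.

### S1. Standard inequalities

For (F1)–(F3), see Vershynin (2018, Proposition 2.6.1, Theorem 2.8.1, Corollary 4.2.13, and Section 4.4.1).

**(F1)** Independent centered variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$.

**(F2)** If $\xi_1,\ldots,\xi_q$ are independent and $\|\xi_i\|_{\psi_1}\le K$, then $\|\sum_i(\xi_i-E\xi_i)\|_{L_k}\le CK\{(qk)^{1/2}+k\}$ for $k\ge1$. This is Bernstein's inequality in moment form. It applies to squares through $\|\xi^2\|_{\psi_1}\le2\|\xi\|_{\psi_2}^2$.

**(F3)** There is a set of at most $9^p$ unit vectors over which $\|\mathbf v\|\le2\max|\mathbf u^{\rm T}\mathbf v|$ and $\|\mathbf A\|\le2\max|\mathbf u^{\rm T}\mathbf A\mathbf u|$, for all $\mathbf v\in\mathbb R^p$ and all symmetric $\mathbf A$. Bounding a maximum of $k$th powers by their sum gives, for random $\mathbf v$ and $\mathbf A$ and $k\ge p$,

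$$\|\mathbf v\|_{L_k}\le18\sup_{\mathbf u}\|\mathbf u^{\rm T}\mathbf v\|_{L_k},\qquad\|\mathbf A\|_{L_k}\le18\sup_{\mathbf u}\|\mathbf u^{\rm T}\mathbf A\mathbf u\|_{L_k}.$$

**(F4)** Independent centered vectors of any dimension satisfy the Marcinkiewicz–Zygmund inequality $\|\sum_i\boldsymbol\xi_i\|_{L_k}^2\le Ck\sum_i\|\boldsymbol\xi_i\|_{L_k}^2$, for $k\ge2$. To see this, symmetrize, apply (F1) to the random signs in each coordinate, and use the triangle inequality in $L_{k/2}$. We apply it to matrices under the Frobenius norm.

### S2. Proof of Lemma 1

Put $\widehat{\mathbf Q}=\mathbf I-\widehat{\mathbf P}$ and $\mathbf D=\widehat{\mathbf P}-\mathbf P$. The two projections have equal rank, so $\|\mathbf D\|=\|\widehat{\mathbf Q}\mathbf P\|\le1$, both norms being the sine of the largest principal angle. Because $\mathbf A$ has rank $d_0$, Weyl's inequality gives $\|\widehat{\mathbf Q}\widehat{\mathbf A}\|\le\|\boldsymbol\Delta\|$. Now $\mathbf P=(\widehat{\mathbf A}-\boldsymbol\Delta)\mathbf A^+$, $\mathbf A^+=\mathbf P\mathbf A^+$, and $\widehat{\mathbf Q}$ commutes with $\widehat{\mathbf A}$. Hence

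$$\widehat{\mathbf Q}\mathbf P=(\widehat{\mathbf Q}\widehat{\mathbf A})(\widehat{\mathbf Q}\mathbf P)\mathbf A^+-\widehat{\mathbf Q}\boldsymbol\Delta\mathbf A^+.\tag{S.1}$$

Each term on the right has norm at most $\varepsilon$, so $\|\mathbf D\|\le2\varepsilon$.

Now insert this bound into (S.1). The first term has norm at most $2\varepsilon^2$, and $\widehat{\mathbf Q}\boldsymbol\Delta\mathbf A^+=\mathbf L-\mathbf D\boldsymbol\Delta\mathbf A^+$. Thus $\|\widehat{\mathbf Q}\mathbf P+\mathbf L\|\le4\varepsilon^2$. The second claim follows from $\mathbf D=\mathbf D^2-\widehat{\mathbf Q}\mathbf P-\mathbf P\widehat{\mathbf Q}$. ∎

### S3. Proof of Lemma 2

Let $p\le k\le n$. By (F1) and (F3), $\|\overline{\mathbf x}\|_{L_{2k}}\le C(k/n)^{1/2}$. Since $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf x_i\mathbf x_i^{\rm T}-\overline{\mathbf x}\,\overline{\mathbf x}^{\rm T}$, (F2) and (F3) give $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{L_k}\le C(k/n)^{1/2}$. Also, $E\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma=-\boldsymbol\Sigma/n$.

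For both methods, the Cauchy–Schwarz inequality gives $|\mathbf u^{\rm T}\mathbf g(y)|\le c$. Hence $\|\mathbf g(y)\|\le c$ and $\operatorname{trace}(\mathbf M)\le c^2$. Put $\mathbf r_i=\widehat{\mathbf g}(Y_i)-\mathbf g(Y_i)$ and $\rho^2=n^{-1}\sum_i\|\mathbf r_i\|^2$. Expanding (2.1),

$$\|\widehat{\mathbf M}-\mathbf M\|_F\le\Big\|n^{-1}\sum_i\mathbf g(Y_i)\mathbf g(Y_i)^{\rm T}-\mathbf M\Big\|_F+2c\rho+\rho^2.$$

The first term has $L_k$-norm at most $C(k/n)^{1/2}$ by (F4). It remains to show that $\|\rho\|_{L_{2k}}\le C(k/n)^{1/2}$ and $\|E\widehat{\mathbf M}-\mathbf M\|\le C/n$.

*Cumulative slicing estimation.* With $\widehat F$ the empirical distribution function of the responses,

$$\mathbf r_1=n^{-1}\sum_{i=1}^n\{\mathbf x_iI(Y_i\le Y_1)-\mathbf g(Y_1)\}-\overline{\mathbf x}\,\widehat F(Y_1).$$

Given $Y_1$, the summands with $i\ge2$ are independent and centered, with $\psi_2$-norm at most $C$ in every direction. The first summand obeys the same bound unconditionally, and $0\le\widehat F\le1$. Thus $\|\mathbf u^{\rm T}\mathbf r_1\|_{\psi_2}\le Cn^{-1/2}$ by (F1). The $\mathbf r_i$ are identically distributed, so (F3) gives $\|\rho\|_{L_{2k}}\le\|\mathbf r_1\|_{L_{2k}}\le C(k/n)^{1/2}$.

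For the bias, $\mathbf u^{\rm T}\widehat{\mathbf M}\mathbf u$ is the average, over all $(a,b,a',b',i)\in\{1,\ldots,n\}^5$, of

$$\mathbf u^{\rm T}(\mathbf x_a-\mathbf x_b)\;\mathbf u^{\rm T}(\mathbf x_{a'}-\mathbf x_{b'})\;I(Y_a\le Y_i,\ Y_{a'}\le Y_i).$$

This term has mean $\mathbf u^{\rm T}\mathbf M\mathbf u$ when the five indices are distinct. The other tuples form a fraction at most $10/n$, and their means are at most $2c$ in absolute value. Hence $\|E\widehat{\mathbf M}-\mathbf M\|\le C/n$.

*Sliced inverse regression.* Let $n_h$ be the number of responses in $I_h$. Put $\mathbf z_h=n_h^{1/2}\{\overline{\mathbf x}_h-E(\mathbf x\mid Y\in I_h)\}$, with $\mathbf z_h=\mathbf 0$ if $n_h=0$. Condition on the slice labels of all observations. The $\mathbf x_i$ remain independent, and by (C4) their absolute moments increase by at most a factor $c$. So $\mathbf z_h$ is conditionally centered, and $\|\mathbf u^{\rm T}\mathbf z_h\|_{\psi_2}\le C$ by (F1). Since $\rho\le\|\overline{\mathbf x}\|+n^{-1/2}\sum_h\|\mathbf z_h\|$ and $H\le c$, (F3) gives the bound on $\rho$.

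Finally, $\widehat{\mathbf M}=\sum_h(n_h/n)\overline{\mathbf x}_h\overline{\mathbf x}_h^{\rm T}-\overline{\mathbf x}\,\overline{\mathbf x}^{\rm T}$. Taking expectations, first given the labels,

$$E\widehat{\mathbf M}-\mathbf M=n^{-1}\Big\{\sum_hE(\mathbf z_h\mathbf z_h^{\rm T})-\boldsymbol\Sigma\Big\},\tag{S.2}$$

which has norm at most $C/n$. ∎

### S4. Proof of Lemma 3

Put $\mathbf U=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ and $\mathbf V=\widehat{\mathbf M}-\mathbf M$, and define

$$\mathbf G=\boldsymbol\Sigma^{-1}\mathbf V\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma^{-1}\mathbf U\boldsymbol\Omega-\boldsymbol\Omega\mathbf U\boldsymbol\Sigma^{-1},\qquad\mathbf L_0=(\mathbf I-\mathbf P)\mathbf G\boldsymbol\Omega^+.$$

The nonzero eigenvalues of $\boldsymbol\Omega$ lie in $[c^{-3},C]$. Thus $\mathbf L_0$ is a bounded, nonrandom linear function of $(\mathbf U,\mathbf V)$. It follows that $\|\mathbf L_0\|\le C\delta$ and, by Lemma 2, $\|E\mathbf L_0\|\le C/n$.

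If $\delta\le1/(2c)$, the Neumann series gives $\|\widehat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma^{-1}+\boldsymbol\Sigma^{-1}\mathbf U\boldsymbol\Sigma^{-1}\|\le C\delta^2$. Multiplying out, $\|\widehat{\boldsymbol\Omega}_{a1}-\boldsymbol\Omega-\mathbf G\|\le C\delta^2$. Lemma 1 with $\mathbf A=\boldsymbol\Omega$ then yields

$$\|\widehat{\mathbf P}-\mathbf P\|\le C\delta,\qquad\|\widehat{\mathbf P}-\mathbf P-\mathbf L_0-\mathbf L_0^{\rm T}\|\le C\delta^2.\tag{S.3}$$

If $\delta>1/(2c)$, then (S.3) holds simply because $\|\widehat{\mathbf P}-\mathbf P\|\le1$ and $\|\mathbf L_0\|\le C\delta$. So (S.3) holds for every sample, including those with singular $\widehat{\boldsymbol\Sigma}$.

When $p+k\le n$, the first claim follows from (S.3) and Lemma 2 with exponent $p+k$. When $p\le n$, Lemma 2 with exponent $p\ge2$ gives

$$\|E\widehat{\mathbf P}-\mathbf P\|\le2\|E\mathbf L_0\|+CE(\delta^2)\le Cp/n.$$

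Outside these ranges, the respective claims follow from $\|\widehat{\mathbf P}-\mathbf P\|\le1$. ∎

### S5. Proof of Theorem 1

Put $\mathbf D=\widehat{\mathbf B}\widehat{\mathbf B}^{\rm T}-\mathbf P$. Among projections of rank $d_0$, the matrix $\widehat{\mathbf B}\widehat{\mathbf B}^{\rm T}$ maximizes the inner product with $\widehat{\mathbf T}$. Hence $\langle\widehat{\mathbf T},\mathbf D\rangle\ge0$, and

$$\|\mathbf D\|_F^2=-2\langle\mathbf P,\mathbf D\rangle\le2\langle\widehat{\mathbf T}-\mathbf P,\mathbf D\rangle.\tag{S.4}$$

The rank of $\mathbf D$ is at most $2d_0$, so its nuclear norm is at most $(2d_0)^{1/2}\|\mathbf D\|_F$. Therefore

$$\operatorname{dist}(\widehat{\mathbf B}_{a1},\mathbf B)\le2\|\widehat{\mathbf T}-E\widehat{\mathbf T}\|_F+2(2d_0)^{1/2}\|E\widehat{\mathbf T}-\mathbf P\|.$$

By Lemma 3, the last term is at most $Cd_0^{1/2}p/n$. For the first term, the nodes are independent and $\|\widehat{\mathbf P}_j-\mathbf P\|_F\le(2d_0)^{1/2}\|\widehat{\mathbf P}_j-\mathbf P\|$. So (F4) and Lemma 3 give, for $k\ge2$,

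$$\big(E\|\widehat{\mathbf T}-E\widehat{\mathbf T}\|_F^k\big)^{1/k}\le C\Big(\frac km\Big)^{1/2}\Big\{\frac{d_0(p+k)}n\Big\}^{1/2}\le Ck\Big(\frac{d_0p}N\Big)^{1/2}.$$

Moments of order $k<2$ are bounded by the case $k=2$. Dividing by $k$ and taking the supremum proves the theorem. ∎

### S6. Proof of Proposition 1

Sections S4 and S5 need only three facts about the kernel matrix:

- $\|\mathbf M\|\le C$;
- $\|E\widehat{\mathbf M}-\mathbf M\|\le Cp/n$;
- $\|\widehat{\mathbf M}-\mathbf M\|_{L_k}\le C(k/n)^{1/2}$ for $p\le k\le n$, in the spectral norm.

The first holds because $\mathbf M\preceq\boldsymbol\Sigma$. The second follows from (S.2), because $\sum_hE(\mathbf z_h\mathbf z_h^{\rm T})\preceq\sum_h\operatorname{cov}(\mathbf x\mid Y\in I_h)\preceq cp\,\boldsymbol\Sigma$.

For the third, put $\mathbf e_i=\mathbf x_i-\mathbf g(Y_i)$, so that $\|\mathbf u^{\rm T}\mathbf e_i\|_{\psi_2}\le2c$ by Jensen's inequality. The analysis of variance identity reads

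$$\widehat{\mathbf M}=\widehat{\boldsymbol\Sigma}-n^{-1}\sum_i\mathbf e_i\mathbf e_i^{\rm T}+n^{-1}\sum_h\mathbf z_h\mathbf z_h^{\rm T},\qquad\mathbf M=\boldsymbol\Sigma-E(\mathbf e_1\mathbf e_1^{\rm T}).$$

By (F2) and (F3), it suffices to show that $R=n^{-1}\sum_h(\mathbf u^{\rm T}\mathbf z_h)^2$ satisfies $\|R\|_{L_k}\le C(k/n)^{1/2}$.

Split $\mathbf u^{\rm T}\mathbf x_i$ according to whether its absolute value exceeds $\tau=(n/k)^{1/4}$, and center each part given the slice label. This gives $\mathbf u^{\rm T}\mathbf e_i=a_i+b_i$, with $|a_i|\le2\tau$, $\|b_i\|_{\psi_2}\le2c$, and $E(b_i^2)\le E(\mathbf u^{\rm T}\mathbf x)^4/\tau^2\le C/\tau^2$. By the Cauchy–Schwarz inequality,

$$R\le\frac2n\sum_{h:\,n_h>0}\Big(n_h^{-1/2}\sum_{i:\,Y_i\in I_h}a_i\Big)^2+\frac2n\sum_{i=1}^nb_i^2.$$

Given the labels, the first sum has at most $H\le cp\le ck$ independent terms, each with $\psi_1$-norm at most $C\tau^2$ by (F1). Apply (F2) conditionally to the first sum and unconditionally to the second. We obtain

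$$\|R\|_{L_k}\le C\{\tau^2k/n+\tau^{-2}+(k/n)^{1/2}\}\le C(k/n)^{1/2}.\qquad∎$$

### S7. Proof of Theorem 2

Inequality (S.4) also holds in Case II. Since $d_0\le C$, it gives

$$\operatorname{dist}(\widehat{\mathbf B}_{a2},\mathbf B)\le2\|\widehat{\mathbf T}-\mathbf P\|_F\le Cm^{-1}\sum_j\|\widehat{\mathbf P}_j-\mathbf P\|.$$

We show that, at each node,

$$\operatorname{pr}\big(\|\widehat{\mathbf P}-\mathbf P\|>12c^5\lambda r^{1/2}\big)\le e^{-r}\quad\text{for every integer }r\ge s.\tag{S.5}$$

Integrating (S.5) gives $\|\widehat{\mathbf P}-\mathbf P\|_{\psi_2}\le C\lambda s^{1/2}$, and the theorem follows. Put $t=\lambda r^{1/2}$. We may assume $t\le1$, since otherwise (S.5) is trivial.

*The event.* Let $\eta$ be the largest value of $\delta$ over the subvectors of $\mathbf x$ of length $\min(4r,p)$. There are at most $p^{4r}$ of them, and Lemma 2 applies to each. Take $k=6r\log(p)$. If $C_0^2\ge6$, then $4r\le k\le n$, and

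$$\|\eta\|_{L_k}\le Cp^{4r/k}(k/n)^{1/2}\le Ct/C_0.$$

By Markov's inequality, $\eta\le C_1t/C_0$ with probability at least $1-e^{-r}$, where $C_1$ does not depend on $C_0$. We work on this event and take $C_0\ge C_1$, so that $\eta\le1$.

*Sparse matrices.* Two matrices $\boldsymbol\Phi$ and $\boldsymbol\Psi$ with at most $r$ nonzero entries each involve at most $4r$ coordinates. Hence

$$|\langle\boldsymbol\Phi,\widehat{\mathbf M}-\mathbf M\rangle|\le\eta\|\boldsymbol\Phi\|_F,\qquad
|\langle\boldsymbol\Phi,\widehat{\boldsymbol\Sigma}\boldsymbol\Psi\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\boldsymbol\Psi\boldsymbol\Sigma\rangle|\le C\eta\|\boldsymbol\Phi\|_F\|\boldsymbol\Psi\|_F.$$

Let $\boldsymbol\Theta=\widehat{\boldsymbol\Omega}_{a2}-\boldsymbol\Omega$. Sort its entries by decreasing magnitude, and cut them into blocks of size $r$. The Frobenius norm of each block after the first is at most $r^{-1/2}$ times the $\ell_1$-norm of its predecessor. So the Frobenius norms of the blocks sum to at most $w\overset{\rm def}{=}\|\boldsymbol\Theta\|_F+r^{-1/2}\|\boldsymbol\Theta\|_1$.

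The matrix $\boldsymbol\Omega$ has at most $r$ nonzero entries, $\|\boldsymbol\Omega\|_F\le C$, and $\mathbf M=\boldsymbol\Sigma\boldsymbol\Omega\boldsymbol\Sigma$. Summing over blocks therefore gives

$$|\langle\boldsymbol\Theta,\widehat{\mathbf M}-\widehat{\boldsymbol\Sigma}\boldsymbol\Omega\widehat{\boldsymbol\Sigma}\rangle|\le C_2\eta w,\qquad
\langle\boldsymbol\Theta,\widehat{\boldsymbol\Sigma}\boldsymbol\Theta\widehat{\boldsymbol\Sigma}\rangle\ge c^{-2}\|\boldsymbol\Theta\|_F^2-C_2\eta w^2.\tag{S.6}$$

Choose $C_0\ge72c^2C_1C_2$, so that $C_2\eta\le t/(72c^2)$.

*The cone argument.* Compare the values of (2.2) at $\widehat{\boldsymbol\Omega}_{a2}$ and at $\boldsymbol\Omega$, and use $\|\boldsymbol\Omega\|_1-\|\boldsymbol\Omega+\boldsymbol\Theta\|_1\le2r^{1/2}\|\boldsymbol\Theta\|_F-\|\boldsymbol\Theta\|_1$. This gives

$$0\le\langle\boldsymbol\Theta,\widehat{\boldsymbol\Sigma}\boldsymbol\Theta\widehat{\boldsymbol\Sigma}\rangle\le2C_2\eta w+t(3\|\boldsymbol\Theta\|_F-w)\le t(3\|\boldsymbol\Theta\|_F-w/2).$$

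Thus $w\le6\|\boldsymbol\Theta\|_F$. The second part of (S.6) now yields $\|\boldsymbol\Theta\|_F^2/(2c^2)\le3t\|\boldsymbol\Theta\|_F$, so $\|\boldsymbol\Theta\|_F\le6c^2t$. Lemma 1 with $\gamma=c^{-3}$ gives $\|\widehat{\mathbf P}-\mathbf P\|\le12c^5t$, which proves (S.5). ∎
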